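# Polynomial-Size Derivations for Translational Separation Logic Verifiers with Linear, Directed Permissions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dardinier et al. (POPL 2025) proved that every valid program of their intermediate verification language has a derivation in its axiomatic semantics. The assertions of that derivation are arbitrary sets of states, obtained from a successful resolution of the program's angelic choices. We strengthen this theorem for the Viper instance of the language, with fractional and wildcard permissions, when arithmetic on permission amounts is linear. From the program text alone, we compute in polynomial time a proof outline made of symbolic heaps that is a derivation exactly when the program is valid. The same construction gives a sound and complete quantifier-free verification condition.

The result extends to every finite set of permission assertions definable in linear arithmetic, provided that each is *directed*: any two of its footprints contain a common footprint. Neither restriction can be dropped. One non-directed assertion makes validity PSPACE-hard and excludes polynomial-size symbolic-heap derivations, unless the polynomial hierarchy collapses. With integer multiplication and amounts of the form $1/n$, some valid program has no such derivation of any size.

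## 1 Introduction

A translational verifier encodes its input in an intermediate verification language (IVL) and passes the encoding to a back-end. For verifiers based on separation logic, Dardinier, Sammler, Parthasarathy, Summers and Müller [1] explain why this is sound. Their language CoreIVL has two semantics. In the operational one, angelic choice stands for the decisions of a back-end. From derivations in the axiomatic one, a proof of the input program can be rebuilt. Their central theorem [1, Thm. 2] joins the two: if a statement $C$ is operationally valid, then $\vdash[\top]\,C\,[B]$ is derivable for some set of states $B$.

This theorem does not say that the derivation can be written down, or that a back-end can find it. Such a strengthening faces three challenges.

***Challenge 1: Writing down the assertions.*** The intermediate assertions in [1] are the sets of states reached under some winning strategy for the angel. They need not be definable. Weakest preconditions give definable assertions, but they nest magic wands and alternate quantifiers as often as the program alternates between inhaling and exhaling.

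***Challenge 2: Resolving the angelic choices.*** Exhaling a wildcard permission removes a positive amount that the angel chooses. Which amounts are safe depends on the rest of the program, and can depend on exponentially many combinations of values computed earlier.

***Challenge 3: Finding the boundary.*** CoreIVL admits arbitrary assertions, so short derivations cannot be expected in general. One would like to know which assertions allow them.

***Prior work.*** The two back-ends in [1] are proved sound, but both reject a valid program of three statements (§2.1). Later work extends the framework to front-ends with their own state models [2], connects symbolic execution to SMT solvers [3], and certifies individual verifier runs [4]. These results start from a successful run or from a given derivation. To our knowledge, no earlier result gives short syntactic derivations, or a complete quantifier-free verification condition, for the angelic semantics of wildcards.

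***This work.*** We study ViperCore, the instance of CoreIVL to which [1] connects its back-ends and its front-end. When permission arithmetic is linear, we show that one explicit strategy wins whenever any strategy does. It is described by a short existential formula, and it needs no information about the rest of the program beyond a size bound.

***Contributions and outline.***

- For linear programs with directed assertions, we replace the existence statement of [1, Thm. 2] by a derivation computed in polynomial time, and we give a complete back-end (Theorem 1). This covers all assertion forms of the symbolic execution in [1].
- We show that directedness is necessary, unless the polynomial hierarchy collapses (Theorem 2).
- We show that, without linearity, first-order formulas still suffice for directed assertions, while quantifier-free ones can fail (Theorem 3).

§2 states the results, and §3 fixes the semantics. §4 constructs the back-end, §5 constructs the derivation, and §6 examines the restrictions. §7 discusses related work and §8 concludes. Our proofs are not mechanized.

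## 2 Key Ideas

### 2.1 Background: How Much to Exhale

The assertion $\mathbf{acc}(x.f,p)$ describes the amount $p$ of permission to $x.f$. The wildcard $\mathbf{acc}(x.f,\_)$ describes some positive amount. Consider three continuations of

$$\mathbf{inhale}\ \mathbf{acc}(x.f,1);\ \mathbf{exhale}\ \mathbf{acc}(x.f,\_).$$

1. Continue with $\mathbf{exhale}\ \mathbf{acc}(x.f,3/4)$. This program is valid. The default symbolic execution of [1] gives away one half and rejects it. The other back-end of [1] chooses the amount demonically and also rejects it.
2. Continue with $\mathbf{havoc}\ p;\ \mathbf{inhale}\ 0<p<1;\ \mathbf{exhale}\ \mathbf{acc}(x.f,p)$. This program is invalid, since $p$ is chosen after the wildcard. Treating wildcards as smaller than all ordinary amounts is therefore unsound for this semantics.
3. In the second program, replace $\mathbf{havoc}\ p$ by havocs of Booleans $b_1,\dots,b_n$ and the assignment $p:=\sum_i(b_i\,?\,p_i:0)$, where the $p_i$ are inputs. This program is valid. The wildcard amount must be at most $1-s$ for every subset sum $s\in(0,1)$ of the inputs.

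### 2.2 Linear Programs and Directed Assertions

Expressions are built from variables, field reads $e.f$, conditionals and total operators. The sorts are nonempty and include Bool, an infinite sort Ref, and Perm, which is interpreted as $\mathbb F\in\{\mathbb Q,\mathbb R\}$.

The *linear operators* on Perm are rational constants (written in binary), addition, multiplication by a rational constant, comparisons and conditionals. A program is *linear* if it uses no other operator with an argument or result of sort Perm. Operators on the remaining sorts are arbitrary. A linear program or formula is *basic* if it uses only the three sorts above, and its other operators are Boolean connectives and equality.

**Definition (Templates).** A *template* is a set $F\subseteq\mathbb F^k\times[0,1]^c$ defined by a first-order formula over the linear operators. The elements of $F(\bar p)=\{q:(\bar p,q)\in F\}$ are its *footprints* at $\bar p$. The template is *directed* if, for all $\bar p$ and all $q,q'\in F(\bar p)$, some $q''\in F(\bar p)$ satisfies $q''\le q$ and $q''\le q'$ componentwise.

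A template gives the *atom*

$$\mathbf{acc}_F(e_1.f_1,\dots,e_c.f_c;\bar p)\ =\ \exists q\in F(\bar p).\ \mathbf{acc}(e_1.f_1,q_1)*\dots*\mathbf{acc}(e_c.f_c,q_c).$$

Exact amounts correspond to $F(p)=\{p\}\cap[0,1]$, and wildcards to $F=(0,1]$. Both are directed, as is $\{(q,2q):0<q\le 1/2\}$. The disjunction $\mathbf{acc}(a.v,1)\lor\mathbf{acc}(b.v,1)$ corresponds to $\{(1,0),(0,1)\}$, which is not directed.

Fix a finite set $\mathcal F$ of templates that contains the exact and wildcard templates. Assertions and statements are well typed and given by

$$\begin{aligned}
A&::= b\mid \mathbf{acc}_F(\dots)\mid A*A\mid b\,?\,A:A\qquad(F\in\mathcal F),\\
C&::=\mathbf{inhale}\ A\mid\mathbf{exhale}\ A\mid\mathbf{havoc}\ x\mid x:=e\mid e.f:=e\mid\mathbf{skip}\mid C;C\mid\mathbf{if}\ (b)\ C\ \mathbf{else}\ C.
\end{aligned}$$

With just the two standard templates, these are the forms treated in [1, Appendix A].

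### 2.3 The Main Theorem

A *symbolic heap* is an assertion

$$\exists\bar z.\ \psi*(\bar x=\bar s)*(r_1.f_1\overset{p_1}{\mapsto}v_1)*\dots*(r_n.f_n\overset{p_n}{\mapsto}v_n)*\top .$$

Here $\bar x$ lists the program variables, and $\psi,\bar s,r_j,p_j,v_j$ are quantifier-free, heap-independent terms over $\bar z$. The *chunk* $r.f\overset{p}{\mapsto}v$ abbreviates $\mathbf{acc}(r.f,p)*(p>0\Rightarrow r.f=v)$. We represent terms as circuits. Naming each gate by a variable turns them into ordinary formulas of polynomial size.

An *outline* labels every program point with an assertion. It *is a derivation* if its first label denotes $\top$ and, at every statement, the sets denoted by the labels form an instance of that statement's axiomatic rule.

**Theorem 1 (Effective operational-to-axiomatic soundness).** *Suppose that every template in $\mathcal F$ is directed. There is a polynomial-time algorithm that maps each linear program $C$ to a quantifier-free formula $\mathrm{VC}(C)$ and an outline $\mathrm{Out}(C)$ of symbolic heaps, such that the following are equivalent:*

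*(a) $C$ is valid.*

*(b) $\mathrm{VC}(C)$ holds for all values of its variables.*

*(c) $\mathrm{Out}(C)$ is a derivation of $\vdash[\top]\,C\,[B]$, where $B$ is its last label.*

*Moreover, validity of basic programs is coNP-complete.*

Thus, if any back-end that is sound for the operational semantics accepts such a program, then $\mathrm{VC}(C)$ holds.

Our strategy makes each angelic amount much smaller than every nonzero integer combination, with bounded coefficients, of the amounts chosen *earlier*. There are exponentially many combinations, but a decomposition due to Frank and Tardos [5] expresses the requirement by a short formula. The main step is to show that coefficients of polynomial bit length suffice, however often angel and demon alternate. We show that a single failing run against this strategy can be rescaled to defeat arbitrarily small angelic choices.

### 2.4 The Boundary

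**Theorem 2 (Non-directed templates).** *Suppose that some template in $\mathcal F$ is not directed. Then validity of basic programs is PSPACE-hard. Unless $\mathrm{PSPACE}=\Sigma_3^p$, valid basic programs do not all have polynomial-size derivations by basic symbolic heaps.*

**Theorem 3 (Nonlinear amounts).**

*(i) If every template in $\mathcal F$ is directed, then the algorithm and the equivalence of Theorem 1 extend to all programs, provided that $\mathrm{VC}(C)$ and the formulas $\psi$ may contain first-order quantifiers.*

*(ii) Extend the basic operators by integer arithmetic with multiplication and by $n\mapsto 1/n$ from integers to Perm. Then some valid program, using only exact and wildcard atoms, has no derivation by symbolic heaps over these operators.*

## 3 Semantics

### 3.1 ViperCore

We recall the definitions of [1], leaving typing implicit. A *state* $(\sigma,h,\pi)$ consists of a store, a partial heap, and a mask $\pi$ from locations to $[0,1]\cap\mathbb F$ with $\operatorname{supp}\pi\subseteq\operatorname{dom}h$. Two states can be added if their stores are equal, their heaps agree where both are defined, and their masks sum to at most 1. The sum unites the heaps and adds the masks, and $*$ lifts it to sets.

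We write $\chi\preceq\omega$ if $\omega$ is the sum of $\chi$ and some state. Equivalently, the stores are equal, and the heap and mask of $\omega$ extend those of $\chi$. Let $\top$ be the set of all states, and let ${\uparrow}X=X*\top$ be the upward closure of $X$.

A state is *stable* if $\operatorname{dom}h=\operatorname{supp}\pi$. *Stabilizing* a state restricts $h$ to $\operatorname{supp}\pi$. A set is *self-framing* if it contains a state exactly when it contains that state's stabilization. A state $\omega$ *frames* $A$ if $\{\omega\}*A$ is self-framing.

Each value of $\bar z$ in a symbolic heap describes at most one stable state $\chi(\bar z)$. The symbolic heap denotes the upward closure of these states.

***Operational semantics.*** In $\langle C,\omega\rangle\to S$, the angel picks the transition and the demon picks an element of $S$.

- $\mathbf{inhale}\ A$ requires that $\omega$ frames $A$. It leads to the set of stable states in $\{\omega\}*A$.
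- $\mathbf{exhale}\ A$ may lead to $\{\omega'\}$ for any stable $\omega'$ with $\omega\in\{\omega'\}*A$.
- $\mathbf{skip}$, $\mathbf{havoc}$ and assignments lead to the set of updated states. Expressions must be defined, and a field assignment requires permission 1.
- A conditional requires a defined guard and executes the selected branch.
- $C_1;C_2$ takes a transition of $C_1$ and then a transition of $C_2$ from each resulting state. It leads to the union of the results.

$C$ is *valid* if it has a transition from every stable state.

***Axiomatic semantics.*** Preconditions $P$ must be self-framing.

- $\vdash[P]\,\mathbf{inhale}\ A\,[P*A]$ if every stable state of $P$ frames $A$.
- $\vdash[P]\,\mathbf{exhale}\ A\,[Q]$ if $Q$ is self-framing and $P\subseteq Q*A$.
- For the other atomic statements, the operational requirements must hold throughout $P$. The postcondition is the set of updated states.
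- For a conditional, the guard $b$ must be defined throughout $P$. The branches start from $P\land b$ and $P\land\neg b$, and their postconditions are united.
- Sequential composition uses an intermediate assertion.

(The inhale rule in [1] prints the arguments of its framing condition in the opposite order. We use the order that matches the operational rule.) We use the completeness theorem [1, Thm. 5]: if $\vdash[P]\,C\,[Q]$ and $\omega\in P$ is stable, then $\langle C,\omega\rangle\to S$ for some $S\subseteq Q$.

### 3.2 Inhaling and Exhaling Syntactic Assertions

Evaluate an assertion $A$ in a store $\sigma$ and a *total* heap $H$, following only the selected branch of each conditional. This determines the *active* conjuncts of $A$ and the finite set $R$ of locations that its expressions read.

Let $q$ assign a tuple of amounts to each atom. Let $T$ say that the active Boolean conjuncts are true and that the tuple of each active atom is one of its footprints. Let $\mu$ be the function that sums the amounts of the active atoms at each location. Then $A$ denotes the states $(\sigma,h,\mu)$ such that $T$ and $R\subseteq\operatorname{dom}h$ hold for some $H\supseteq h$ and some $q$. Induction on the syntax gives:

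$$\text{changing }H\text{ outside }R\text{ changes none of }R,\ T,\ \mu.\tag{1}$$

Write $[\sigma,H,\pi]$ for the stable state whose heap is $H$ restricted to $\operatorname{supp}\pi$. A pair $(H,q)$ is *compatible* with $(\sigma,h,\pi)$ if $H\supseteq h$, $T$ holds, and $\pi+\mu\le1$.

**Lemma 1.** *Let $\omega=(\sigma,h,\pi)$ be stable.*

*(i) $\omega$ frames $A$ if and only if $R\subseteq\operatorname{supp}(\pi+\mu)$ for all compatible pairs. In that case, $\mathbf{inhale}\ A$ leads to the set of states $[\sigma,H,\pi+\mu]$ with $(H,q)$ compatible.*

*(ii) Fix a total $H\supseteq h$. The possible results of $\mathbf{exhale}\ A$ are the states $[\sigma,H,\pi-\mu]$, for those $q$ that satisfy $T$, $R\subseteq\operatorname{supp}\pi$ and $\mu\le\pi$.*

*Proof.* (i) By (1), the set $\{\omega\}*A$ consists of the states $(\sigma,h',\pi+\mu)$ with $(H,q)$ compatible, $h'\subseteq H$, and $R\cup\operatorname{supp}(\pi+\mu)\subseteq\operatorname{dom}h'$. Suppose that $R\subseteq\operatorname{supp}(\pi+\mu)$ always holds. By (1) again, membership then depends only on the stabilization, so the set is self-framing.

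Conversely, suppose that the set is self-framing, and let $(H,q)$ be compatible. Then $[\sigma,H,\pi+\mu]$ belongs to the set, through some pair $(H',q')$ with read set $R'\subseteq\operatorname{supp}(\pi+\mu)$. Since $H$ and $H'$ agree on $R'$, we get $R=R'$. The description of the set also gives its stable elements.

(ii) If $\omega$ is the sum of a stable $\omega'$ and a state of $A$, then the heap of the latter is contained in $h$. This gives the three conditions and determines $\omega'$. Conversely, under the three conditions, $\omega$ is the sum of $[\sigma,H,\pi-\mu]$ and $(\sigma,h,\mu)\in A$. ∎

### 3.3 Good States

We define backwards which stable states are *good* at each point of $C$. All are good at the end of $C$. A state is good before an atomic statement if it has a transition to a set of states that are good after it. It is good before a conditional if the guard is defined and the state is good at the start of the selected branch. It is good at the end of a branch if it is good after the conditional.

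By induction on $C$, a state is good at the start exactly when $C$ has a transition from it.

**Lemma 2 (Monotonicity).** *Let $\chi\preceq\omega$ be stable. If $\chi$ frames $A$, so does $\omega$. If $\chi$ is good at a point, so is $\omega$.*

*Proof.* A pair compatible with $\omega$ is compatible with $\chi$, so Lemma 1(i) gives the first claim.

For the second, we match each atomic transition from $\chi$ to $S$ by a transition from $\omega$ into ${\uparrow}S$. For an inhale, the result for a pair from $\omega$ lies above the result for the same pair from $\chi$. For an exhale, use the same $q$. For the other statements, make the same update, noting that an expression defined in $\chi$ has the same value in $\omega$. The last remark also applies to guards. Backward induction concludes. ∎

## 4 Back-End Completeness

In §4 and §5, all templates are directed. Linearity is first assumed in §4.3.

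### 4.1 Runs

We first reduce each angelic choice to a single number.

**Lemma 3 (Selectors).** *For every directed template $F$, there is a tuple of terms $\mathrm{sel}_F(\bar p,\varepsilon)$ over the linear operators such that:*

1. *If $F(\bar p)\ne\emptyset$ and $\varepsilon>0$, then $\mathrm{sel}_F(\bar p,\varepsilon)\in F(\bar p)$.*
2. *If $q\in F(\bar p)$, then $\mathrm{sel}_F(\bar p,\varepsilon)\le q$ for all sufficiently small $\varepsilon>0$.*

*Proof.* Linear arithmetic has quantifier elimination and definable choice, and its definable functions are piecewise affine [6, Ch. 1 §7, Ch. 6 §1]. Both claims are first-order, so it suffices to work over $\mathbb Q$.

Let $m_i$ be the infimum of coordinate $i$ on a nonempty $F(\bar p)$. Consider the footprints $q$ with $q_i=m_i$ whenever this infimum is attained, and $q_i\le m_i+\varepsilon$ otherwise. Each of these $c$ conditions is met by some footprint, and directedness gives one that meets them all. The set of such footprints is definable from $(\bar p,\varepsilon)$. Any definable choice from it has both properties. ∎

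For the two standard templates, one can take $p$ and $\min(\varepsilon,1)$.

A *lookup* is an occurrence of $e.f$ in an assertion, either in an expression or as a location of an atom. We give $C$ the following *choice variables*, listed in textual order:

- at the start, one for each program variable and one for each field;
- one for each havoc;
- for each inhale, one for each lookup, and a tuple of amounts for each atom;
- for the $k$-th exhale, a variable $\varepsilon_k$ of sort Perm, where $k=1,\dots,m$.

A valuation of these variables determines a *run*. The run maintains a store $\sigma$, a total heap $V$ and a mask $\pi$, and its current state is $[\sigma,V,\pi]$. Initially $\pi=0$, and the first variables give the store and a default value for each field. Atomic statements are executed as follows.

*Inhale.* Process all lookups, inner ones first. If the location of a lookup has no permission, overwrite $V$ there with that lookup's variable. Let $q$ be given by the amount variables. If $(V,q)$ is not compatible with the current state, the run *stops*. Otherwise, it *fails* if $R\not\subseteq\operatorname{supp}(\pi+\mu)$, and continues with $\pi+\mu$ if not.

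*Exhale.* Let $q$ be given by the selectors at $\varepsilon_k$. The run continues with $\pi-\mu$ if the three conditions of Lemma 1(ii) hold for $H=V$. Otherwise it fails.

*Other statements and guards.* These follow the operational semantics, with a havoc using its variable. The run fails if an operational requirement is violated.

A valuation is *safe* if its run does not fail. Whether a run reaches a point, and in which state, depends only on the earlier variables.

**Lemma 4.** *Suppose that a run reaches an atomic statement $D$, other than an exhale, in state $\chi$. Let the variables of $D$ vary. If $D$ has no transition from $\chi$, some values make the run fail at $D$. If $\langle D,\chi\rangle\to S$, no values do, and the states in which the run continues are exactly those of $S$.*

*Proof.* Only inhale needs an argument. Overwrites preserve $V$ on $\operatorname{supp}\pi$. By Lemma 1(i), it therefore suffices to realize every compatible pair $(H,q)$.

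Give each lookup variable the value of $H$ at the location that the lookup has under $H$. By induction along the lookups, each is processed at that location. Afterwards $V$ agrees with $H$ on all these locations and on $\operatorname{supp}\pi$. By (1), the pair $(V,q)$ has the same $R$, $T$, $\mu$ and resulting state as $(H,q)$. ∎

**Lemma 5 (Compilation).** *In polynomial time, one can construct a circuit on the choice variables with the following outputs:*

- *a flag $\mathit{safe}$, which says that the valuation is safe;*
- *for each point $t$, a flag $\mathit{reach}_t$, which says that the run reaches $t$;*
- *for each point $t$, a store and a list of chunks that describe the state at $t$ if it is reached.*

*If $C$ is linear or basic, so is the circuit.*

*Proof.* Traverse the text once, visiting the two branches of a conditional one after the other. Make each update conditional on the current reachability flag.

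Keep $\pi$ as a list of signed contributions to locations, and $V$ as a list of conditional overwrites. Both lists have length $O(|C|)$, so querying a location costs $O(|C|)$ gates. Represent $R$ and $\mu$ by guarded lists in the same way. Every inclusion or inequality tested by the run needs checking only at listed locations. Selectors and tests for membership in a template are fixed quantifier-free terms.

For the chunks, go through the locations $\ell$ listed in $\pi$. Use the value $V(\ell)$, with amount $\pi(\ell)$ at the first occurrence of $\ell$ and amount 0 at later ones. ∎

### 4.2 Policies

**Lemma 6 (Small choices win).** *If $C$ is valid, then there are positive functions $\delta_k$ of the variables preceding $\varepsilon_k$ such that every valuation with $0<\varepsilon_k\le\delta_k$ for all $k$ is safe.*

*Proof.* Suppose that the earlier variables lead the run to the $k$-th exhale in a good state. Choose $q$ as in Lemma 1(ii) with a good result. Choose $\delta_k$ so that, for $0<\varepsilon_k\le\delta_k$, the selector of each active atom is at most its tuple in $q$. The run then passes the exhale, in a state that is good by Lemma 2. For other values of the earlier variables, let $\delta_k=1$.

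The initial state is good. By Lemma 4 and the definition of goodness, the other steps do not fail in good states, and they preserve goodness. ∎

A *policy* is a sequence of formulas $\rho_1,\dots,\rho_m$. The formula $\rho_k$ may mention $\varepsilon_k$, the earlier choice variables, and its own auxiliary variables. It must be *total*, that is, satisfiable for all values of the earlier variables. A valuation *conforms* if it satisfies all $\rho_k$ for some values of the auxiliary variables. Given a policy, we set

$$\mathrm{VC}(C)\ :=\ \rho_1\land\dots\land\rho_m\Rightarrow\mathit{safe}.$$

### 4.3 A Short Formula for Small Amounts

Let $C$ be linear. Let $z\in\mathbb F^d$ list the constant $z_1=1$, followed by the choice variables of sort Perm in order. Let $a_k$ be the position of $\varepsilon_k$. Put $a_0=1$, $\varepsilon_0=1$ and $\varepsilon_{m+1}=0$.

For an integer $K\ge2$, call $z$ *$K$-separated* if the following holds for $k=1,\dots,m$. We have $\varepsilon_k>0$, and every $u\in\mathbb Z^d$ with $\|u\|_\infty\le K$ that is supported on the positions before $a_k$ satisfies

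$$u\cdot z=0\quad\text{or}\quad|u\cdot z|>K\varepsilon_k.\tag{2}$$

In particular, $\varepsilon_{k-1}>K\varepsilon_k$. The next lemma writes the decomposition of Frank and Tardos [5] as a formula.

**Lemma 7.** *In time polynomial in $d$ and $\log K$, one can construct a basic quantifier-free policy all of whose conforming valuations are $K$-separated.*

*Proof.* Fix $k$ and let $N=2dK$. Let $x^0$ be $z$ with all positions from $a_k$ on set to zero. The auxiliary variables are amounts $\lambda_1,\dots,\lambda_d$, together with Booleans for the signs and binary digits of vectors $v^1,\dots,v^d\in\mathbb Z^d$. We provide enough digits for entries of absolute value up to $N^d$. Put $x^i=x^{i-1}-\lambda_iv^i$ and

$$\rho_k\ :=\ \varepsilon_k>0\ \land\ x^d=0\ \land\ \bigwedge_{i=1}^d\bigl(\lambda_i>2K\varepsilon_k\ \land\ N\|x^i\|_\infty\le\lambda_i\bigr).$$

The product of $\lambda_i$ and an integer given in binary is, up to sign, a sum of terms $(\mathit{bit}_j\,?\,2^j\lambda_i:0)$. So $\rho_k$ is basic and has polynomial size.

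*Separation.* Let $u$ be as in (2), so that $u\cdot z=u\cdot x^0$. If all $u\cdot v^i$ vanish, then $u\cdot x^0=0$. Otherwise, take the least $i$ with $u\cdot v^i\ne0$. Then

$$|u\cdot x^0|=|\lambda_i\,u\cdot v^i+u\cdot x^i|\ \ge\ \lambda_i-dK\lambda_i/N\ =\ \lambda_i/2\ >\ K\varepsilon_k.$$

*Totality.* We choose $\lambda_i$ and $v^i$ in turn. If $x^{i-1}=0$, take $\lambda_i=1$ and $v^i=0$. Otherwise let $\alpha=x^{i-1}/\|x^{i-1}\|_\infty$. Dirichlet's approximation theorem gives an integer $1\le n\le N^d$ and a vector $v^i\in\mathbb Z^d$ with $\|n\alpha-v^i\|_\infty<1/N$. Take $\lambda_i=\|x^{i-1}\|_\infty/n$. Then $\|v^i\|_\infty\le n$ and $N\|x^i\|_\infty\le\lambda_i$.

Wherever $\alpha_j\in\{0,1,-1\}$, we have $v^i_j=n\alpha_j$ and hence $x^i_j=0$. So the support shrinks at every step until it is empty, and $x^d=0$. Finally, choose $0<\varepsilon_k<\min_i\lambda_i/(2K)$. ∎

### 4.4 Rescaling a Run

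We now show that the signs of bounded linear forms at a separated vector can be reproduced with arbitrarily small angelic amounts. Moreover, no coordinate has to depend on a later angelic amount.

**Lemma 8 (Rescaling).** *Let $\beta\ge1$ be an integer, $\Gamma=d!\,\beta^d$ and $K=2(d+2)\Gamma^2$. Let $z$ be $K$-separated, and let $\mathcal L$ be a set of linear forms with integer coefficients of absolute value at most $\beta$. Then there are $w^0,\dots,w^m\in\mathbb Q^d$ and a rational $\theta>0$ such that:*

1. *$w^k$ is 1 at position $a_k$. It is 0 at all earlier positions and at all positions $a_l$ with $l>k$.*
2. *If $\eta_0=1$ and $0<\eta_k\le\theta\eta_{k-1}$ for $k=1,\dots,m$, then every form in $\mathcal L$ has the same sign at $\sum_k\eta_kw^k$ as at $z$.*

*Proof.* We collect a finite set $I_0$ of *rows*. For each $L\in\mathcal L$, include those of $L$ and $-L$ that are nonnegative at $z$. Also include the coordinate forms $e_{a_0},\dots,e_{a_m}$. All rows are nonnegative at $z$. For $k=0,\dots,m$, define

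$$\begin{aligned}
J_k&=\{j:j<a_k\}\cup\{a_l:l>k\},\\
\mathcal C_k&=\{w\in\mathbb Q^d:\ Mw\ge0\text{ for }M\in I_k,\ \ w_j=0\text{ for }j\in J_k\},\\
I_{k+1}&=\{M\in I_k:\ M\text{ vanishes on }\mathcal C_k\}.
\end{aligned}$$

We claim that

$$Mz\le2\Gamma\varepsilon_{k+1}\qquad\text{for all }M\in I_{k+1}\text{ and }k=0,\dots,m.\tag{3}$$

We use induction on $k$. Let $M\in I_{k+1}$, so that $-M$ is nonnegative on $\mathcal C_k$. By Farkas' lemma and Carathéodory's theorem [7, Ch. 7], $-M$ is a nonnegative combination of linearly independent vectors from $I_k\cup\{\pm e_j:j\in J_k\}$. Clearing denominators by Cramer's rule gives

$$y_0M+\sum_{i=1}^{n}y_iM_i\ =\ u+\sum_{l>k}\gamma_l\,e_{a_l}.\tag{4}$$

Here $n\le d$, $M_i\in I_k$, $y_0\ge1$, $y_i\ge0$, and $u$ is supported on the positions before $a_k$. All $y_i$, all $\gamma_l$ and all entries of $u$ are integers of absolute value at most $\Gamma$.

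Evaluate (4) at $z$. The amounts $\varepsilon_l$ decrease at least by a factor of 2, so the last sum has absolute value at most $2\Gamma\varepsilon_{k+1}$. We show that $u\cdot z=0$. For $k=0$ we have $u=0$. For $k\ge1$, all rows on the left belong to $I_k$. By the induction hypothesis, the left side lies between $0$ and $2(d+1)\Gamma^2\varepsilon_k$. Therefore

$$|u\cdot z|\le2(d+1)\Gamma^2\varepsilon_k+2\Gamma\varepsilon_{k+1}\le K\varepsilon_k,$$

and (2) forces $u\cdot z=0$. The left side of (4) at $z$ is at least $Mz$, so (3) follows.

The row $e_{a_k}$ belongs to $I_k$, because $a_k\in J_l$ for all $l<k$. It does not belong to $I_{k+1}$, by (3) and $\varepsilon_k>2\Gamma\varepsilon_{k+1}$. For each row in $I_k\setminus I_{k+1}$, choose a vector of $\mathcal C_k$ on which it is positive. Let $w^k$ be the sum of these vectors, scaled so that $w^k_{a_k}=1$. This gives property 1.

Let $z'=\sum_k\eta_kw^k$. A row in $I_{m+1}$ vanishes on every $w^k$, and hence at $z'$. By (3), it also vanishes at $z$. Any other row lies in some $I_k\setminus I_{k+1}$. It vanishes on $w^0,\dots,w^{k-1}$ and is positive on $w^k$, so it is positive at $z'$ once $\theta$ is small enough. One $\theta$ serves for the finitely many rows.

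Thus all rows are nonnegative at $z'$, and those positive at $z$ are positive at $z'$. A form that vanishes at $z$ occurs as a row with both signs, so it vanishes at $z'$. This gives property 2. ∎

The constant in (3) does not grow with $k$, because separation makes $u\cdot z$ exactly zero at each stage. This is why the number of alternations does no harm.

### 4.5 Valid Programs Satisfy the Verification Condition

Suppose that the circuit of Lemma 5 has $G$ gates. Let

$$\beta=2^{G+1}\prod\max(|a|,b),$$

where the product ranges over the gates that carry a rational constant or multiplier $a/b$, with $b\ge1$. Define $K$ as in Lemma 8. Its bit length is polynomial in $|C|$. We use the policy of Lemma 7 for this $K$.

*Proof of Theorem 1, (a) ⇒ (b).* Let $C$ be valid, and let $\nu$ be a conforming valuation with vector $z$.

Resolve every conditional gate of sort Perm as it is resolved under $\nu$. Each gate of sort Perm becomes a linear form in $z$. Its coefficients are sums, over at most $2^G$ paths, of the product of the rationals on the path. No path repeats a gate. After multiplying by the product of all denominators, each comparison of amounts therefore tests the sign of an integer form with coefficients bounded by $\beta$. Let $\mathcal L$ be the set of these forms.

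Take $w^k$ and $\theta$ from Lemma 8, and $\delta_k$ from Lemma 6. We construct a valuation $\nu'$ that agrees with $\nu$ outside the sort Perm and has vector $z'=\sum_k\eta_kw^k$, with $\eta_0=1$. By property 1, $z'_{a_k}=\eta_k$, and the positions before $a_k$ depend only on $\eta_0,\dots,\eta_{k-1}$. We can thus define successively

$$\eta_k=\min(\theta\eta_{k-1},\ \delta_k),$$

where $\delta_k$ is evaluated on the part of $\nu'$ already determined. By Lemma 6, $\nu'$ is safe.

By property 2, the forms in $\mathcal L$ have the same signs at $z$ and $z'$. Induction over the gates shows that, under $\nu$ and $\nu'$, each gate of sort Perm computes the same linear form and every other gate has the same value. In particular, $\mathit{safe}$ has the same value. So $\nu$ is safe. ∎

## 5 Syntactic Derivations

Fix any policy. For a point $t$, let $X_t$ be the set of states in which the runs of conforming valuations reach $t$. The outline $\mathrm{Out}(C)$ labels $t$ with the following assertion. Its variables $\bar z$ are all choice variables and auxiliary variables. Its formula $\psi$ is $\rho_1\land\dots\land\rho_m\land\mathit{reach}_t$. Its store and chunks are those of Lemma 5. This label denotes ${\uparrow}X_t$, and it is a symbolic heap when the policy is quantifier-free.

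**Lemma 9.** *For every program and every policy, if $\mathrm{VC}(C)$ holds for all values of its variables, then $\mathrm{Out}(C)$ is a derivation.*

*Proof.* By totality, every initial segment of a valuation that satisfies the policy so far extends to a conforming valuation. At the first point, $X_t$ therefore contains every state with empty heap and zero mask, and ${\uparrow}X_t=\top$.

Every label is self-framing, because a state lies above a stable state $\chi$ exactly when its stabilization does. Consider a statement between points $t$ and $t'$, and write $X=X_t$ and $X'=X_{t'}$.

*Exhale.* Each $\chi\in X$ is reached by a conforming run. That run is safe, so it continues in some $\chi'\in X'$. By Lemma 1(ii), $\chi\in\{\chi'\}*A$. Hence $X\subseteq X'*A$, and so ${\uparrow}X\subseteq({\uparrow}X')*A$.

For any other atomic statement, we may change that statement's variables in a conforming valuation and extend the new segment. All resulting runs are safe. By Lemma 4, every $\chi\in X$ has a transition, and $X'$ is the union of the results.

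*Inhale.* Every $\chi\in X$ frames $A$. By Lemma 2, so does every stable state of ${\uparrow}X$. The set $X*A$ is self-framing, and its stable elements form $X'$. Every state lies above its stabilization, so

$$({\uparrow}X)*A={\uparrow}(X*A)={\uparrow}X'.$$

*Skip, havoc and assignments.* The requirements hold on $X$, and hence on ${\uparrow}X$. Expressions have the same value throughout ${\uparrow}\{\chi\}$. An update that takes $\chi$ to $\chi'$ maps ${\uparrow}\{\chi\}$ onto ${\uparrow}\{\chi'\}$. So the prescribed postcondition is ${\uparrow}X'$.

*Conditional.* By safety, the guard $b$ is defined on $X$. The runs enter the branches in the states $X\land b$ and $X\land\neg b$. The upward closures of these sets are $({\uparrow}X)\land b$ and $({\uparrow}X)\land\neg b$. The set $X'$ is the union of the sets at the ends of the branches, and ${\uparrow}$ preserves unions.

*Sequential composition.* The intermediate assertion is the label between the two statements. ∎

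*Proof of Theorem 1.* By Lemmas 5 and 7, the construction takes polynomial time. §4.5 proves (a) ⇒ (b), Lemma 9 proves (b) ⇒ (c), and [1, Thm. 5] gives (c) ⇒ (a).

For a basic program, $\neg\mathrm{VC}(C)$ is a quantifier-free formula of linear arithmetic with Booleans and equality, so its satisfiability is in NP. Validity is coNP-hard already for programs $\mathbf{exhale}\ b$ with $b$ propositional. ∎

## 6 Necessity of the Restrictions

### 6.1 Non-Directed Templates

*Proof of Theorem 2.* Choose $\bar p$ and footprints $q^0,q^1\in F(\bar p)$ with no common lower bound in $F(\bar p)$. We may take them to be rational, since this is a first-order condition of linear arithmetic. Let $g$ be the componentwise maximum of $q^0$ and $q^1$, and let $r^y=g-q^y$ for $y\in\{0,1\}$.

The following gadget uses a Boolean variable $y$ and fresh fields $f_1,\dots,f_c$. The demonic choice of $i$ is coded with havocs and conditionals.

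$$\begin{aligned}
&\mathbf{inhale}\ \mathbf{acc}(x.f_1,g_1)*\dots*\mathbf{acc}(x.f_c,g_c);\\
&\mathbf{exhale}\ \mathbf{acc}_F(x.f_1,\dots,x.f_c;\bar p);\\
&\mathbf{havoc}\ y;\ \text{choose }i\in\{1,\dots,c\};\\
&\mathbf{inhale}\ \mathbf{acc}(x.f_i,\,1-r^y_i)*\mathbf{acc}(x.f_i,\_)
\end{aligned}$$

Start without permission to these fields, and let $r$ be the vector of amounts left by the exhale. The last inhale has a successor exactly when $r_i<r^y_i$. So the demon can continue with the value $y$ exactly when $r\not\ge r^y$.

No possible $r$ is at least both $r^0$ and $r^1$, since the footprint $g-r$ would then lie below both $q^0$ and $q^1$. Some value of $y$ thus always remains available. By exhaling $q^{1-y}$, the angel leaves only the value $y$. The gadget is therefore an angelic choice of $y$.

Given a quantified Boolean formula, translate universal quantifiers into havocs and existential quantifiers into gadgets, and then exhale the matrix. The initial states with empty heap are good exactly when the formula is true. By Lemma 2, this is equivalent to validity, so validity is PSPACE-hard.

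Now suppose that valid basic programs have polynomial-size derivations by basic symbolic heaps. To decide validity, guess an outline with labels ${\uparrow}X_t$, where $X_t$ is the set of states $\chi(\bar z)$ described by the label. Check the following:

- The first label contains every state with empty heap.
- At each atomic statement, every state of $X_t$ has a transition into the next label.
- At each conditional, every state of $X_t$ defines the guard and lies in the first label of the selected branch. The last labels of the branches are contained in the label after the conditional.

A derivation passes these checks, by the rules and [1, Thm. 5]. Conversely, if the checks succeed, backward induction with Lemma 2 shows that all stable states in all labels are good. The program is then valid.

Each check is a $\forall\exists$ sentence of polynomial size, by Lemma 1, Lemma 4 and the construction in Lemma 5. The universal variables describe the source state and the demonic choices. The existential variables describe the exhaled amounts, a state of the target set below the result, and the gate values. Booleans and references can be coded as numbers. Truth of $\forall\exists$ sentences of linear arithmetic is in $\Pi^p_2$ [8]. So validity is in $\Sigma_3^p$, and $\mathrm{PSPACE}=\Sigma_3^p$. ∎

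### 6.2 Nonlinear Amounts

*Proof of Theorem 3(i).* Write the choice variables in order as $\bar y_0,\varepsilon_1,\bar y_1,\dots,\varepsilon_m,\bar y_m$. Define

$$W_k\ :=\ \forall\bar y_k\ \exists\varepsilon_{k+1}>0\ \forall\bar y_{k+1}\cdots\exists\varepsilon_m>0\ \forall\bar y_m.\ \mathit{safe},$$

$$\rho_k\ :=\ \varepsilon_k>0\land\bigl(W_k\lor\neg\exists\varepsilon_k>0.\,W_k\bigr).$$

This policy is total and has polynomial size. If $C$ is valid, then $W_0$ holds by Lemma 6. By induction on $k$, every conforming valuation satisfies every $W_k$, and so it is safe. The other two implications follow from Lemma 9 and [1, Thm. 5]. ∎

*Proof of Theorem 3(ii).* Every recursively enumerable relation on the integers is Diophantine [9]. So there is an integer polynomial $P$ such that $\exists\bar y.\,P(e,n,\bar y)=0$ holds exactly when $e$ codes a Turing machine that halts on empty input after precisely $n$ steps. Put $1/n=0$ for $n\le0$. Consider this program with input $e$:

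$$\begin{aligned}
&\mathbf{inhale}\ \mathbf{acc}(x.f,1);\ \mathbf{exhale}\ \mathbf{acc}(x.f,\_);\\
&\mathbf{havoc}\ n;\ \mathbf{inhale}\ n>0*\mathbf{acc}(x.f,1/n);\ \mathbf{havoc}\ \bar y;\ \mathbf{exhale}\ P(e,n,\bar y)\ne0 .
\end{aligned}$$

At the end of the first line, a state with amount $1-\varepsilon<1$ at $x.f$ is good exactly when machine $e$ has no halting time $n\ge1/\varepsilon$. For each $e$, this holds for small enough $\varepsilon$. So the program is valid, by Lemma 2.

Suppose that a derivation labels this point with a symbolic heap ${\uparrow}X$. All states of $X$ are good, by [1, Thm. 5]. The exhale rule gives

$$\top*\mathbf{acc}(x.f,1)\ \subseteq\ ({\uparrow}X)*\mathbf{acc}(x.f,\_).$$

For every $e$, there is therefore an integer $N\ge1$ such that some state of $X$ has input $e$ and amount at most $1-1/N$ at $x.f$.

The set of such pairs $(e,N)$ is recursively enumerable. Indeed, name all gates by variables, and enumerate the values of the integer and Boolean variables and the equalities among references. What remains is a decidable system of linear constraints with rational coefficients.

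Given $e$, we can thus find such an $N$. By goodness, machine $e$ halts in fewer than $N$ steps or not at all. This decides the halting problem, a contradiction. ∎

## 7 Related Work

***Semantics of IVLs.*** The language, the state model and both semantics are due to Dardinier et al. [1]. Their proof also lets angelic choices depend on the history of an execution, as our policies do. Their theorem holds for all of their state algebras and for arbitrary semantic assertions. Ours draws a stronger conclusion for their Viper instance, and Theorems 2 and 3 show that this conclusion does not carry over to CoreIVL as a whole. Ling et al. [2] strengthen the next step of the chain, from the axiomatic semantics to a front-end logic.

***Proofs about back-ends.*** Featherweight VeriFast [10] and the theory of Tamil Kumaran, Lööw and Gardner [3] prove symbolic execution sound. Parthasarathy et al. [11] and Jacobs [4] certify successful runs of Viper and VeriFast, respectively. Murali et al. [12] obtain completeness results for heap logics in which a formula's footprint is determined, so that the choice studied here does not arise. Symbolic heaps come from Berdine, Calcagno and O'Hearn [13]. Lemma 5 uses the standard guarded encoding of loop-free code, in the spirit of Flanagan and Saxe [14].

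***Small permissions.*** The idea that read permissions should be sufficiently small underlies Chalice's infinitesimals [15] and abstract read permissions [16, 17]. We determine a notion of smallness that is complete for the semantics of [1] on linear programs, with ordinary rational or real amounts. Directedness is the analogue for templates of *supported* assertions [18]. With fractions, a directed assertion need not have a least footprint, as the wildcard shows.

***Linear arithmetic.*** The decomposition in Lemma 7 is that of Frank and Tardos [5]. Symbolic infinitesimals are standard in quantifier elimination [19], and the sum in Lemma 8 is a lexicographic perturbation of the kind used in linear programming. Bürgisser and Cucker [20] study the quantifier "for all sufficiently small $\varepsilon$" in real complexity theory. Our setting requires polynomial bounds under unboundedly many alternations of this quantifier with ordinary ones, together with actual numbers as witnesses. Lemmas 7 and 8 provide both.

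## 8 Conclusion

For ViperCore programs with linear permission arithmetic and directed assertions, validity is equivalent to the correctness of one symbolic-heap outline and to the truth of one quantifier-free formula. Both are computable in polynomial time. Among templates definable in linear arithmetic, directedness is exactly the condition for this, unless the polynomial hierarchy collapses. We have not optimized the degree of the polynomial or evaluated the encoding with a solver. Recursive predicates and iterated separating conjunctions lie outside our language and remain to be studied.
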